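\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{^{\mathrm{T}}}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The largest spark of a sum of Kronecker products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the spark of a sum of $M$ Kronecker products with $m_i\times n_i$ factors can be. For any number of sufficiently wide factors the answer is exactly $1+\min\{M\min_i m_i,\prod_i m_i\}$. For two factors and $M\geq3$, a generic sum has full spark whenever $n_1/m_1+n_2/m_2\leq M+1/M$, and this threshold is asymptotically sharp. Below the threshold we determine the spark asymptotically for all but one value of $M$.
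\end{abstract}

\section{Introduction}

We consider underdetermined linear systems $Ax=b$ with
\begin{equation}\label{eq:sum}
A=\sum_{j=1}^M A_1^j\otimes\cdots\otimes A_N^j,\qquad A_i^j\in\R^{m_i,n_i},\quad m_i\leq n_i.
\end{equation}
The matrix $A$ has $m=m_1\cdots m_N$ rows and $n=n_1\cdots n_N$ columns, but for small $M$ it is cheap to store and to apply. Such matrices are used to measure multidimensional signals, see \cite{DuaB12} for $M=1$ and \cite{YamASKG23} for $M>1$.

All vectors $x$ with at most $k$ nonzero entries can be told apart by $Ax$ if and only if $2k<\spark(A)$, where the \emph{spark} is the least number of linearly dependent columns \cite{DonE03}. The best possible value, $m+1$, is called \emph{full spark} \cite{AleCM12}. Jokar and Mehrmann \cite{JokM09} proved that a single Kronecker product of underdetermined factors has only the smallest spark of its factors, which is at most $\min_i m_i+1$. A similar limitation holds for the restricted isometry property \cite{JokM09,RotFKEW18}. For sums they gave examples in which the spark bears no simple relation to the sparks of the summands.

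We ask a different question about sums: \emph{how large a spark can be reached with $M$ summands, and how many summands are needed for full spark?}

In Section~\ref{sec:wide} we show, for every $N$, that generically
\[
\spark(A)\geq \min\{M\min_i m_i,\ m\}+1,
\]
and that no matrix (\ref{eq:sum}) does better if the factors are wide enough. In Section~\ref{sec:two} we treat two factors whose compression ratios $\rho_i=n_i/m_i$ are smaller than $M$. There the spark is proportional to $m$, and we compute the constant for $M\geq\max_i\rho_i+1$. Full spark is reached once $M\geq3$ and $M+1/M\geq\rho_1+\rho_2$. Thus the number of summands needed is governed by the sum of the two ratios, although $A$ compresses by their product.

We know of no earlier exact result on this question for $M>1$. The closest work concerns the \emph{rank} of a generic sum with two factors, studied by Gesmundo, Lysikov and Steffan \cite{GesLS22} as a quantum max-flow problem. That is the case of rectangular sets of columns, while the spark involves all sets, and the critical sets in Section~\ref{sec:two} are not rectangles. For $M=1$, the independent sets of columns are studied in coding and rigidity theory \cite{BraDGGL24}. Generic Khatri--Rao products, in which every column has its own parameters, are known to have full spark \cite{JiaSB01}. Our induction in Section~\ref{sec:wide} splits one tensor factor, an idea familiar from secant varieties \cite{AboOP09}. Section~\ref{sec:two} relies on a theorem of Schofield \cite{Sch92}, which we recall in Section~\ref{sec:notation}.

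\section{Notation and preliminaries}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $e_1,e_2,\dots$ for the unit vectors. All fields have characteristic zero. The columns of (\ref{eq:sum}) are indexed by $[n_1]\times\cdots\times[n_N]$. If they are all independent, we put $\spark(A)=n+1$.

\begin{definition}
Fix $M$ and the sizes $m_i,n_i$. By $s_M$ we denote the largest spark of a matrix (\ref{eq:sum}). A set $S$ of column indices is \emph{free} if the columns in $S$ are linearly independent for some matrix (\ref{eq:sum}). The \emph{slices} of $S$ are the sets $S_u=\{s:(s,u)\in S\}$, $u\in[n_N]$.
\end{definition}

The minors of $A$ are integer polynomials in the entries of the factors. Hence freeness does not depend on the field, and the columns in a free set are independent for \emph{generic} factors, that is, outside a proper algebraic subset. Since there are finitely many sets $S$, a generic matrix (\ref{eq:sum}) has spark $s_M$, and $s_M>k$ holds for $k\leq n$ if and only if all sets of at most $k$ indices are free.

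The standard passage to leading terms extends this from coordinate subspaces to all subspaces.

\begin{lemma}\label{lem:subspace}
Let $s_M>k$, let $\F$ be a field and let $Z\subseteq\F^n$ be a subspace. If the entries of the factors in (\ref{eq:sum}) are algebraically independent over $\F$, then the restriction of $A$ to $Z$, with scalars extended, has rank at least $\min\{k,\dim Z\}$.
\end{lemma}

\begin{proof}
We may assume $\dim Z\leq k$, and it suffices to find one matrix of the form (\ref{eq:sum}) over $\F$ that is injective on $Z$. Number the coordinates $0,\dots,n-1$. Choose an echelon basis $(z_s)_{s\in S}$ of $Z$, where the first nonzero entry of $z_s$ is a $1$ in position $s$. The matrix $D(\tau)=\mathrm{diag}(1,\tau,\dots,\tau^{n-1})$ is a Kronecker product of diagonal matrices of orders $n_1,\dots,n_N$, and $\tau^{-s}D(\tau)z_s$ is a polynomial in $\tau$ whose value at $0$ is the unit vector with index $s$. Take $A'$ of the form (\ref{eq:sum}) with independent columns in $S$. Then $A'D(\tau)$ has the same form and is injective on $Z$ for all but finitely many $\tau$.
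\end{proof}

We will also take limits of subspaces. Let $\varepsilon$ be an indeterminate and $Z\subseteq\F(\varepsilon)^n$ a subspace. The module $Z\cap\F[\varepsilon]^n$ is a direct summand of $\F[\varepsilon]^n$, so $Z$ has a polynomial basis that remains independent at $\varepsilon=0$. The values of this basis at $0$ span
\[
Z(0):=\{z(0): z\in Z\cap\F[\varepsilon]^n\}\subseteq\F^n.
\]
The map $Z\mapsto Z(0)$ preserves dimension and commutes with automorphisms and extensions of $\F$.

Finally, a \emph{representation} $X$ of a finite acyclic directed graph (a quiver) assigns a finite-dimensional complex vector space $X_i$ to each vertex and a linear map $X_i\to X_{i'}$ to each arrow $i\to i'$. Its \emph{dimension vector} is $(\dim X_i)_i$. A \emph{subrepresentation} is a family of subspaces respected by these maps, and $\Hom(Y,X)$ is the space of families of linear maps $Y_i\to X_i$ that commute with them. For dimension vectors $\mathbf a,\mathbf c$ put
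\[
\langle\mathbf a,\mathbf c\rangle=\sum_i\mathbf a_i\mathbf c_i-\sum_{i\to i'}\mathbf a_i\mathbf c_{i'}.
\]

\begin{theorem}[{\cite[Theorem 5.4]{Sch92}}]\label{thm:schofield}
The minimum of $\dim\Hom(Y,X)$ over all representations $Y,X$ with dimension vectors $\mathbf a,\mathbf b$ is attained generically. It equals the maximum of $\langle\mathbf a,\mathbf c\rangle$ over those $\mathbf c$ for which every representation of dimension $\mathbf b$ has a subrepresentation of dimension $\mathbf c$.
\end{theorem}

Schofield states this for $\mathrm{Ext}$. The two forms are equivalent because $\dim\Hom(Y,X)-\dim\mathrm{Ext}(Y,X)=\langle\mathbf a,\mathbf b\rangle$.

\section{Sums with any number of factors}\label{sec:wide}

Our first theorem says that, for wide factors, each summand raises the largest spark by exactly $\min_i m_i$ until full spark is reached.

\begin{theorem}\label{thm:wide}
Let $m_*=\min_i m_i$. For all $M$, $N$ and all sizes,
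\begin{equation}\label{eq:wide}
s_M\geq\min\{Mm_*,\,m\}+1.
\end{equation}
Equality holds if $Mm_*\geq m$, or if $n_i>Mm_*$ for some $i$ with $m_i=m_*$.
\end{theorem}

\begin{proof}
We always have $s_M\leq m+1$. If all column indices except the $i$th are fixed, then the remaining $n_i$ columns of each summand span a space of dimension at most $m_i$. Therefore
\begin{equation}\label{eq:line}
s_M\leq Mm_i+1\qquad\text{if } n_i>Mm_i.
\end{equation}
It remains to show that every set $S$ with $k:=\#S\leq\min\{Mm_*,m\}$ is free. We use induction on $N$, for all $M$ at once. The case $N=1$ is clear.

Let $N\geq2$ and put
\[
D=m_1\cdots m_{N-1},\quad \mu=\min_{i<N}m_i,\quad \kappa=D/\mu,\quad p=m_N,\quad c=\min\{M,D\}.
\]
Then $\kappa$ is an integer, $k\leq M\mu$ and $k\leq pc$. We group the rows of $A$ by their last index into $p$ \emph{layers} of $D$ rows, and we call the indices $j\in[M]$ \emph{colors}. The last factors will be used to send each color, separately for each slice, to at most one layer.

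\emph{Step 1: distributing the slices over the layers.}
Write $\#S_u=q_uD+r_u$ with $0\leq r_u<D$. Call $u$ \emph{light} if $q_u\kappa+r_u\leq M$, and \emph{heavy} otherwise. Let $Q=\sum_uq_u$ and let $h$ be the number of heavy indices. We claim that
\[
Q+h\leq p.
\]
For $h=0$ this follows from $Qc\leq k\leq pc$. For $h\geq1$ we use $Q\kappa\leq k/\mu\leq M$ to get
\[
\sum_{u\text{ heavy}}r_u>hM-Q\kappa\geq(h-1)M.
\]
Thus $pc\geq k>QD+(h-1)M\geq(Q+h-1)c$, and the claim follows.

Give each $u$ its own $q_u$ \emph{private} layers, and call the other $p-Q$ layers \emph{shared}. Assign distinct shared layers $\ell(u)$ to the heavy indices $u$. For each light $u$ create $r_u$ \emph{tokens}. We allow up to $\max\{c-r_u,0\}$ tokens in the layer $\ell(u)$, and up to $c$ tokens in every other shared layer. There is room for all tokens, since
\[
\sum_{u\text{ light}}r_u=k-QD-\sum_{u\text{ heavy}}r_u\leq(p-Q)c-\sum_{u\text{ heavy}}r_u.
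\]
List the tokens slice by slice, color them cyclically with $1,\dots,M$, and fill the shared layers one after another from this list. Each slice and each layer has at most $M$ tokens, and they are consecutive. Hence the tokens of one slice have distinct colors, and so do the tokens of one layer.

\emph{Step 2: the first $N-1$ factors.}
For $i<N$ let
\[
A_i^j=x_i^j(f_i^j)\T+\varepsilon G_i^j,
\]
where $\varepsilon$ and all entries of the vectors $x_i^j,f_i^j$ and the matrices $G_i^j$ are independent indeterminates. Let $\F$ be the field generated over $\mathbb Q$ by these entries. Put $B^j=A_1^j\otimes\cdots\otimes A_{N-1}^j$ and $B^J=\sum_{j\in J}B^j$. At $\varepsilon=0$,
\[
B^j=x^j(f^j)\T,\qquad x^j=\bigotimes_{i<N}x_i^j,\quad f^j=\bigotimes_{i<N}f_i^j.
\]
Kronecker products of vectors span the whole space, so any $c$ of the vectors $x^j$ are independent.

For every $u$ choose disjoint sets $J_{u,1},\dots,J_{u,q_u}$ of $\kappa$ colors each. If $u$ is light, choose them to avoid the $r_u$ colors of its tokens. If $u$ is heavy, choose a further set $J_{u,0}$ of $\lceil r_u/\mu\rceil$ colors, disjoint from the others. This is possible because $q_u\kappa+\lceil r_u/\mu\rceil=\lceil\#S_u/\mu\rceil\leq M$. Sets that belong to different $u$ may overlap.

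Let $Z_u$ be the space of vectors $z$ over $\F(\varepsilon)$ that are supported in $S_u$ and satisfy
\[
B^{J_{u,1}}z=\cdots=B^{J_{u,q_u}}z=0.
\]
The entries of the $A_i^j$ with $j\in J$ are algebraically independent over the field generated by $\varepsilon$ and the indeterminates of the other colors. So the induction hypothesis and Lemma~\ref{lem:subspace}, applied successively, show that each of these $q_u$ equations lowers the dimension by $D$. Hence $\dim Z_u=r_u$. For heavy $u$ they also show that $B^{J_{u,0}}$ is injective on $Z_u$, and we put $E_u=B^{J_{u,0}}Z_u$.

\emph{Step 3: the limits.}
We can arrange the following two properties.
\begin{itemize}
\item[(i)] If $u$ is light, $z\in Z_u(0)$, and $(f^j)\T z=0$ for the colors $j$ of all tokens of $u$, then $z=0$.
\item[(ii)] If $u$ is heavy, then the vectors $x^j$, with $j$ running through the colors of the tokens in layer $\ell(u)$, are independent modulo $E_u(0)$.
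\end{itemize}
In (i), the space $Z_u(0)$ has dimension $r_u$ and is defined without the indeterminates of the $r_u$ token colors. Some $r_u$ Kronecker products of linear forms are independent on it, because such products span the dual space. Hence the generic ones $(f^j)\T$ are independent on it too.

In (ii) there is nothing to prove if $r_u\geq c$. Otherwise, since the $x^j$ span a space of dimension $c$, there is a set $I$ of $c-r_u$ colors such that the $x^j$, $j\in I$, are independent modulo $E_u(0)$. Choose a permutation $\pi$ of the colors such that $\pi(I)$ contains the token colors of layer $\ell(u)$. It induces an automorphism of $\F$ that sends $x^j$ to $x^{\pi(j)}$, and sends $E_u(0)$ to the space built in the same way from the sets $\pi(J_{u,i})$. Automorphisms preserve linear independence. So (ii) holds after we replace the sets $J_{u,i}$ by $\pi(J_{u,i})$ for this one index $u$. The replacement does not affect any other slice.

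\emph{Step 4: the last factor.}
Let column $u$ of $A_N^j$ be $e_\ell$ in each of the following mutually exclusive cases, and zero otherwise:
\begin{itemize}
\item $j\in J_{u,i}$ with $i\geq1$, and $\ell$ is the $i$th private layer of $u$;
\item $u$ is heavy, $j\in J_{u,0}$ and $\ell=\ell(u)$;
\item $u$ has a token of color $j$, and this token lies in layer $\ell$.
\end{itemize}
Suppose that $A\sum_uz_u\otimes e_u=0$, with $z_u$ supported in $S_u$. The private layers give $z_u\in Z_u$. For heavy $u$ put $y_u=B^{J_{u,0}}z_u\in E_u$. A shared layer $\ell$ gives
\begin{equation}\label{eq:shared}
\sum_{u\text{ heavy},\ \ell(u)=\ell}y_u+\sum_{\text{tokens }(u,j)\text{ in }\ell}B^jz_u=0,
\end{equation}
where a token is named by its slice and its color.

Express the unknowns $y_u$ ($u$ heavy) and $z_u$ ($u$ light) in polynomial bases of $E_u$ and $Z_u$ that remain independent at $\varepsilon=0$. Then (\ref{eq:shared}) is a linear system whose matrix is polynomial in $\varepsilon$. At $\varepsilon=0$ the token terms are $x^j(f^j)\T z_u$. By (ii) and the independence of any $c$ of the $x^j$, all $y_u$ and all these numbers $(f^j)\T z_u$ must vanish. By (i) the $z_u$ vanish as well. So the matrix has full column rank at $\varepsilon=0$, and therefore over $\F(\varepsilon)$. Since $B^{J_{u,0}}$ is injective on $Z_u$, we conclude that $z_u=0$ for all $u$. Hence $S$ is free.
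\end{proof}

\begin{corollary}\label{cor:wide}
Suppose that $n_i\geq m$ for some $i$ with $m_i=m_*$. A matrix (\ref{eq:sum}) of full spark exists if and only if $M\geq m/m_*$. More generally, for $2k\leq m$ there is a matrix (\ref{eq:sum}) that is injective on $k$-sparse vectors if and only if $M\geq2k/m_*$.
\end{corollary}

For $M=1$, Theorem~\ref{thm:wide} is the generic case of the formula in \cite{JokM09}.

\section{Sums with two factors}\label{sec:two}

Now let $N=2$ and $\rho_i=n_i/m_i\geq1$. The bound (\ref{eq:line}) no longer applies once $M\geq\max\{\rho_1,\rho_2\}$, but the spark need not be full. For $M\geq3$ put
\[
\theta_i=\frac{M(M-\rho_i)}{M^2-1},\qquad \lambda=\frac{M+\sqrt{M^2-4}}{2}.
\]
Then $\lambda+1/\lambda=M$ and $\lambda>2$, and $\theta_1+\theta_2<1$ is equivalent to $\rho_1+\rho_2>M+1/M$. The new obstruction is a cross-shaped set of columns.

\begin{lemma}\label{lem:cross}
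Let $a_1,a_2$ be integers such that $v=Ma_1/m_1$ and $t=Ma_2/m_2$ lie in $[0,1]$. If $vt>\theta_1t+\theta_2v$, then $s_M\leq(v+t-vt)m+1$.
\end{lemma}

\begin{proof}
The first $a_i$ columns of $A_i^1,\dots,A_i^M$ lie in a subspace $V_i$ of dimension $Ma_i$. The columns $(s,u)$ of $A$ with $s\leq a_1$ or $u\leq a_2$ lie in $V_1\otimes\R^{m_2}+\R^{m_1}\otimes V_2$, which has dimension $(v+t-vt)m$. Their number $a_1n_2+a_2n_1-a_1a_2$ exceeds this dimension by $m(1-M^{-2})(vt-\theta_1t-\theta_2v)>0$.
\end{proof}

To show that crosses are essentially the worst sets, we first prove that every unavoidable dependence is explained by a dimension count. We identify $\C^d$ with the span of $e_1,\dots,e_d$ in $\C^{n_1}$.

\begin{lemma}\label{lem:hall}
Suppose that $S$ is not free, and let $d_u=\#S_u$. For every choice of complex matrices $A_1^1,\dots,A_1^M$ there is a subspace $V\subseteq\C^{m_1}$ such that $K=\{z:A_1^jz\in V\text{ for all }j\}$ satisfies
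\begin{equation}\label{eq:hall}
\sum_u\dim(K\cap\C^{d_u})>m_2\dim V.
\end{equation}
\end{lemma}

\begin{proof}
First, $S'=\{(s,u):s\leq d_u\}$ is not free either. Indeed, let $W(\varepsilon)$ be the Vandermonde matrix of order $n_1$ with entry $(\varepsilon s)^{l-1}$ in position $(l,s)$. The span of any $d$ of its columns tends to $\C^d$ as $\varepsilon\to0$. If $A$ had independent columns in $S'$, then $A(W(\varepsilon)\otimes I)$ would have independent columns in $S$ for small $\varepsilon\neq0$.

Delete the empty slices, together with the corresponding columns of the $A_2^j$, and let $q$ slices remain. If $m_2\geq Mq$, take distinct unit vectors as the $Mq$ columns of the $A_2^j$. A dependence in $S'$ then gives a common null vector of the $A_1^j$ in some $\C^{d_u}$, and $V=0$ satisfies (\ref{eq:hall}).

Let $m_2<Mq$. Consider the quiver with vertices $1,\dots,n_1,\infty$, one arrow $d\to d+1$ for each $d<n_1$, and $M$ arrows $n_1\to\infty$. The first factors define a representation $X$ with
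\[
X_d=\C^d,\qquad X_\infty=\C^{m_1},
\]
whose maps are the inclusions and the $A_1^j$. Second factors for which $[A_2^1\ \cdots\ A_2^M]$ has a row space $R$ of dimension $m_2$ define a representation $Y$ with
\[
Y_d=\mathrm{span}\{e_u:d_u\leq d\}\subseteq\C^q,\qquad Y_\infty=(\C^q)^M/R.
\]
Its maps are the inclusions and the maps induced by the $M$ embeddings $\C^q\to(\C^q)^M$. Let $\mathbf b$ and $\mathbf a$ be the dimension vectors of $X$ and $Y$. In a generic representation of dimension $\mathbf b$ or $\mathbf a$ the maps $d\to d+1$ are injective, and for $\mathbf a$ the images of the last $M$ maps together span the space at $\infty$. So generic representations of these dimensions are isomorphic to representations $X$ and $Y$ as above.

A homomorphism $Y\to X$ is determined by the images $z_u\in\C^{d_u}$ of the vectors $e_u$. The only condition is that the map at $\infty$ vanishes on $R$, that is,
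\[
\sum_{j,u}(A_2^j)_{\ell,u}A_1^jz_u=0,\qquad \ell\in[m_2].
\]
This says $A\sum_uz_u\otimes e_u=0$. As $S'$ is not free, $\Hom(Y,X)$ is never zero. By Theorem~\ref{thm:schofield}, every $X$ has a subrepresentation $X'$ whose dimension vector $\mathbf c$ satisfies
\[
0<\langle\mathbf a,\mathbf c\rangle=\sum_u\mathbf c_{d_u}-m_2\mathbf c_\infty.
\]
With $V=X'_\infty$ we have $X'_d\subseteq K\cap\C^d$, and (\ref{eq:hall}) follows.
\end{proof}

For generic factors the position of $K$ is restricted. The \emph{jumps} of a subspace $K\subseteq\C^{n_1}$ are the integers $d$ with $K\cap\C^d\neq K\cap\C^{d-1}$.

\begin{lemma}\label{lem:count}
For generic $A_1^1,\dots,A_1^M$ the following holds. If $K$ has jumps $i_1<\cdots<i_r$, if $\dim V=\nu$, and if $A_1^jK\subseteq V$ for all $j$, then
\[
\sum_{l=1}^r(i_l-l)\geq(Mr-\nu)(m_1-\nu).
\]
\end{lemma}

\begin{proof}
The pairs $(K,V)$ with given jumps and given $\nu$ form a variety of dimension $\sum_l(i_l-l)+\nu(m_1-\nu)$. Each pair imposes $Mr(m_1-\nu)$ independent linear conditions on the $A_1^j$. If the second number is larger, the factors that admit such a pair lie in a proper algebraic subset. There are finitely many choices of the jumps and of $\nu$.
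\end{proof}

These two lemmas will reduce the problem to the following inequality.

\begin{lemma}\label{lem:ineq}
Let $M\geq3$ and $1\leq\rho_1,\rho_2\leq\lambda$. Let $0<v<1$, $w=1-v$, $x,y\geq0$, $0\leq\alpha\leq\beta\leq M$ and $0\leq a\leq b\leq\rho_2$, and suppose that
\begin{gather}
(M-\alpha)x+(M-\beta)y\leq v<bx+ay,\label{eq:A}\\
\alpha b+(\beta-\alpha)a\leq t<1,\label{eq:B}\\
x+y+\beta w\leq\rho_1.\label{eq:C}
\end{gather}
Then $\rho_1+\rho_2>M+1/M$. If in addition $\rho_1,\rho_2\leq M-1$, then $vt>\theta_1t+\theta_2v$.
\end{lemma}

\begin{proof}
Put $\zeta=M-\beta$ and $\eta_i=M-\rho_i\geq1/\lambda$. From $v<b(x+y)$ and $\alpha b<1$ we get $\alpha v\leq x+y$, so $\alpha\leq\rho_1\leq\lambda$ by (\ref{eq:C}). Expanding $(\lambda-\alpha)(\lambda-b)\geq0$ gives
\begin{equation}\label{eq:D}
M-\alpha-b\geq(1-\alpha b)/\lambda>0.
\end{equation}
By (\ref{eq:A}),
\begin{equation}\label{eq:E}
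(a-\zeta)y>(M-\alpha-b)x\geq0,
\end{equation}
so $a>\zeta\geq0$. Hence $\beta(M-\beta)\leq\beta a<1$ and $\beta>M-a\geq1/\lambda$. Together these force $\beta>\lambda$, that is, $\zeta<1/\lambda$.

We next simplify the data. Let $s=\alpha/\beta$. By (\ref{eq:B}) and (\ref{eq:D}) we have $M-\alpha-b\geq(1-s)a$, so (\ref{eq:E}) gives $y>(1-s)x$. Put $x'=(1-s)x$, $y'=y+sx$ and $a'=t/\beta\geq a+s(b-a)$. Then $x'+y'=x+y$ and
\begin{align*}
Mx'+\zeta y'&=(M-\alpha)x+\zeta y\leq v,\\
\rho_2x'+a'y'&\geq bx+ay+s(b-a)\bigl(y-(1-s)x\bigr)>v.
\end{align*}
Now increase $x'$, keeping $x'+y'$ fixed. Both left sides increase, and at $y'=0$ the first is at least the second. So the first equals $v$ at some point. Dropping the primes, we have (\ref{eq:C}) and
\begin{equation}\label{eq:F}
v=Mx+\zeta y,\qquad 0\leq\eta_2x<(a-\zeta)y,\qquad a=t/\beta<1/\lambda.
\end{equation}

Since $M(a-\zeta)=t-(M-a)\zeta\leq1-\lambda\zeta$, we get $Mx\leq(1-\lambda\zeta)y/\eta_2$. Using $\lambda\eta_1\geq1$, then (\ref{eq:C}), and then $\rho_1\leq\lambda$, we find
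\begin{align*}
\eta_1(1-\lambda\zeta)w&\leq(\eta_1-\zeta)w\leq\rho_1v-x-y\\
&=(\rho_1-1/M)Mx-(1-\rho_1\zeta)y\\
&\leq(1-\lambda\zeta)\Bigl(\frac{\rho_1-1/M}{\eta_2}-1\Bigr)y.
\end{align*}
Therefore
\begin{equation}\label{eq:G}
0<\eta_1\eta_2w\leq(\rho_1+\rho_2-M-1/M)\,y,
\end{equation}
which proves the first assertion.

If $\eta_1,\eta_2\geq1$, then (\ref{eq:G}) and $a<1/2$ give $w\leq(\rho_2-1)y\leq(\rho_2-2a)y$. By (\ref{eq:C}) and (\ref{eq:F}),
\[
(M-1/M)v-\eta_1\geq x+y-v/M-\zeta w=\beta y/M-\zeta w.
\]
Multiply by $t=a\beta<1$ and use $\beta^2/M\geq M-2\zeta$. This gives
\[
\bigl((M-1/M)v-\eta_1\bigr)t\geq a(M-2\zeta)y-\zeta(\rho_2-2a)y=(Ma-\rho_2\zeta)y.
\]
By (\ref{eq:F}) the right side exceeds $\eta_2(Mx+\zeta y)=\eta_2v$. Division by $M-1/M$ yields the second assertion.
\end{proof}

We can now prove the main result of this section. For $\theta_1,\theta_2\in[0,1]$ put
\[
\Phi=\Bigl(\sqrt{\theta_1(1-\theta_2)}+\sqrt{\theta_2(1-\theta_1)}\Bigr)^2.
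\]

\begin{theorem}\label{thm:two}
Let $N=2$ and $M\geq3$.
\begin{itemize}
\item[(a)] If $\rho_1+\rho_2\leq M+1/M$, then $s_M=m+1$.
\item[(b)] If $\rho_1+\rho_2>M+1/M$ and $\rho_1,\rho_2\leq M-1$, then
\[
\Phi\,m<s_M\leq\Phi\,m+M(m_1+m_2)+1.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $\rho_i\leq M-1+1/M\leq\lambda$. Suppose that $S$ is not free and $\#S\leq m$. Choose generic $A_1^j$, take $V$ and $K$ from Lemma~\ref{lem:hall}, and let $\nu=\dim V$. By (\ref{eq:hall}) we have $K\neq0$ and $\nu<m_1$. Since $n_1\leq Mm_1$, the $A_1^j$ have no common null vector, so $\nu>0$.

Let $i_1<\cdots<i_r$ be the jumps of $K$. Put $v=\nu/m_1$, $\beta_0=0$ and
\[
\beta_l=\min\Bigl\{M,\frac{i_l-l}{m_1-\nu}\Bigr\},\qquad h_l=\frac{\#\{u:d_u\geq i_l\}}{m_2},\qquad t=\sum_{l=1}^rh_l(\beta_l-\beta_{l-1}).
\]
The $\beta_l$ are nondecreasing, and the $h_l$ are nonincreasing and at most $\rho_2$. We have
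\begin{equation}\label{eq:H}
\sum_{l=1}^r(M-\beta_l)\leq\nu<\sum_{l=1}^rh_l,\qquad r+\beta_r(m_1-\nu)\leq i_r\leq n_1.
\end{equation}
The first inequality is Lemma~\ref{lem:count} for $K\cap\C^{i_l}$, where $l$ is the last index with $\beta_l<M$; it is trivial if there is no such index. The second is (\ref{eq:hall}).

If $\dim(K\cap\C^{d_u})=l$, then $d_u\geq l+(m_1-\nu)\beta_l$. Summing over $u$ gives
\begin{equation}\label{eq:size}
\#S\geq m_2\sum_lh_l+m_2(m_1-\nu)t>(v+t-vt)m.
\end{equation}
In particular $t<1$.

Maximize $\sum_l\omega_lh_l$ over all $\omega\in\R^r$ with $\omega\geq0$, $\sum_l\omega_l=r/m_1$ and $\sum_l\omega_l\beta_l=\sum_l\beta_l/m_1$. The constant vector with entries $1/m_1$ is feasible. As there are two equations, the maximum is attained at a point $xe_l+ye_{l'}$ with $l\leq l'$ and $x,y\geq0$. Put $\alpha=\beta_l$, $\beta=\beta_{l'}$, $b=h_l$ and $a=h_{l'}$. Then (\ref{eq:H}) implies (\ref{eq:A}) and (\ref{eq:C}), and monotonicity implies (\ref{eq:B}). So Lemma~\ref{lem:ineq} applies. In case (a) it gives a contradiction, which proves (a).

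In case (b) we have $\theta_i>0$ and $\theta_1+\theta_2<1$, and the lemma gives $\theta_1/v+\theta_2/t<1$. The boundary of this region is parametrized by $v=\theta_1/s$, $t=\theta_2/(1-s)$, $0<s<1$, and there
\[
v+t-vt=\frac{\theta_1(1-\theta_2)}{s}+\frac{\theta_2(1-\theta_1)}{1-s}\geq\Phi
\]
by the Cauchy--Schwarz inequality. Equality holds for $s=\sqrt{\theta_1(1-\theta_2)/\Phi}$. This value lies strictly between $\theta_1$ and $1-\theta_2$, because $(1-\theta_1)(1-\theta_2)>\theta_1\theta_2$. So the corresponding point $(v_*,t_*)$ lies in $(0,1)^2$, and $\Phi<1$. The function $v+t-vt$ is nondecreasing in each variable on $[0,1]^2$. Hence (\ref{eq:size}) gives $\#S>\Phi m$, which proves the lower bound.

For the upper bound take $a_1=\lfloor v_*m_1/M\rfloor+1$ and $a_2=\lfloor t_*m_2/M\rfloor+1$. If $Ma_i\leq m_i$ for both $i$, then Lemma~\ref{lem:cross} applies, with $v+t-vt\leq\Phi+M/m_1+M/m_2$. If $Ma_i>m_i$ for some $i$, then $\Phi\geq\max\{v_*,t_*\}>1-M/m_i$, and the bound follows from $s_M\leq m+1$.
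\end{proof}

\begin{corollary}\label{cor:full}
Fix rational numbers $\rho_1,\rho_2\geq1$, not both equal to $1$. For all sufficiently large $m_1,m_2$ such that the $n_i=\rho_im_i$ are integers, the least number of summands in a matrix (\ref{eq:sum}) of full spark is the least integer $M\geq3$ with
\[
M+\frac1M\geq\rho_1+\rho_2.
\]
\end{corollary}

\begin{proof}
This number suffices by Theorem~\ref{thm:two}(a). If $M\geq3$ is smaller, then $\theta_1+\theta_2<1$. Take $a_i=\lfloor(m_i-1)/M\rfloor$ in Lemma~\ref{lem:cross}. Then $v,t<1$ and $v,t\to1$, so $s_M\leq m$ for large $m_1,m_2$.

It remains to exclude $M=2$, which includes $M=1$. Say $\rho_1>1$. Fix a positive integer $l$ with $(l+2)/(l+1)<\rho_1$, and put
\[
d=\Bigl\lfloor\frac{l+2}{l+1}\,m_1\Bigr\rfloor+1\leq n_1,\qquad a=\Bigl\lfloor\frac{l}{l+1}\,m_2\Bigr\rfloor+1\leq n_2.
\]
Since $d(l+1)>m_1(l+2)$, the equation $(A_1^1+\tau A_1^2)z(\tau)=0$ has a nonzero polynomial solution of degree at most $l$ with coefficients in $\R^d$. A solution of minimal degree $g$ has independent coefficients $z_0,\dots,z_g$, by Kronecker's theory of singular pencils \cite[Chapter XII]{Gan59}. Both $A_1^1$ and $A_1^2$ map their span $K$ into $V=\mathrm{span}\{A_1^1z_1,\dots,A_1^1z_g\}$. Thus $A$ maps $K\otimes\R^a$ into $V\otimes\R^{m_2}$, and $(g+1)a>gm_2$. So the columns in $[d]\times[a]$ are dependent. Finally, $da/m\to1-(l+1)^{-2}<1$.
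\end{proof}

\begin{example}
Let both factors have size $p\times10p$, with $p$ large, so that $A$ has $p^2$ rows and $100p^2$ columns. For $M\leq9$, Theorem~\ref{thm:wide} gives $s_M=Mp+1$. For $M=10$, Lemma~\ref{lem:cross} with $a_1=a_2=1$ gives $s_M<20p$. With one more summand the spark becomes quadratic in $p$:
\[
\begin{array}{c|cccc}
M&11&12&15&19\\\hline
\lim_{p\to\infty}s_M/p^2&0.3331&0.5587&0.8909&0.9975
\end{array}
\]
The values are rounded. From $M=20$ on, the generic spark is $p^2+1$.
\end{example}

\begin{remark}\label{rem:gap}
For $M<\max_i\rho_i$, the spark is at most $M\max_i m_i+1$ by (\ref{eq:line}). So for fixed ratios we know $\lim s_M/m$ for every $M$ except $M=\lceil\max_i\rho_i\rceil$. At that value the formula of Theorem~\ref{thm:two}(b) can fail. Take $M=3$, $\rho_1=2.7$ and $\rho_2=1$, so that $\Phi>0.96$. Put $g=\lfloor(m_1-1)/3\rfloor$ and $d=3m_1-g$, and let $m_1$ be so large that $d\leq n_1$. Generically the image of $\R^d$ under $z\mapsto(A_1^1z,A_1^2z,A_1^3z)$ has codimension $g$. As $3g<m_1$, it contains $(y,0,0)$, $(0,y,0)$ and $(0,0,y)$ for some $y\neq0$. Hence all $A_1^j$ map one three-dimensional subspace of $\R^d$ into one line. The columns in $[d]\times[\lfloor m_2/3\rfloor+1]$ are therefore dependent, and $\limsup s_3/m\leq8/9$.
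\end{remark}

\section{Conclusion}

We have determined the largest spark of a sum of $M$ Kronecker products exactly when the factors are wide. For two factors with fixed ratios and large sizes, we have found the exact number of summands needed for full spark, and the limit of $s_M/m$ for all $M$ but one. The value of $M$ in Remark~\ref{rem:gap} remains open, as does the case of three or more narrow factors, where we have only the bounds (\ref{eq:wide}) and (\ref{eq:line}). The results concern uniqueness of sparse solutions and make no claim about stability under noise or the cost of computing these solutions.

\end{document}
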